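# The Price of Semi-Bandit Feedback in Online Conformal Prediction, for Every Hypothesis Class

Claude

*Autonomous unpublished manuscript*

## Abstract

An online conformal predictor must cover the true label in all but an $\alpha$ fraction of rounds, using sets that are as small as possible. Under semi-bandit feedback it sees the label only when its set contains it. We determine the optimal set size in this model for every class of set-valued predictors, with contexts and labels chosen by an adaptive adversary. Let $s_n$ be the smallest size with which a deterministic full-feedback learner misses fewer than $n$ labels on sequences that the class fits exactly. If some predictor in the class has miscoverage at most $(1-\varepsilon)\alpha$, the optimal semi-bandit size over $T$ rounds is essentially the average $(s_1+\dots+s_z)/z$, at $z\approx\alpha T$. For fixed $\alpha$ and $\varepsilon$, our bounds differ by logarithmic factors in $z$, and their leading constants differ by a factor arbitrarily close to $1-2\alpha$.

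We also obtain two results on multiclass classification with bandit feedback. First, a tree dimension determines the optimal randomized mistake bound of every class with $K$ labels within a factor $O(\log K)$. Second, the worst-case agnostic regret of classes with mistake bound $d$ is $\widetilde\Theta(\min\{d^{1/3}T^{2/3},\,d\sqrt T\})$ for $T\gtrsim d$. The $\sqrt{dT}$ law of full feedback therefore fails.

## 1 Introduction

Conformal prediction expresses uncertainty through a set of labels that contains the truth at a prescribed rate (Vovk et al., 2005). Online versions maintain this rate on arbitrary data streams (Gibbs and Candès, 2021). Coverage alone is easy, since the whole label space always covers. The difficulty is to cover with small sets.

In many applications the set is also the only source of labels. A user who is shown a shortlist can point to the right answer if it is there, and otherwise can only reject the list. This is *semi-bandit feedback* (Ge et al., 2025). Yang, Kim and Park (2026) posed the adversarial version of the problem. They treat finitely many score thresholds as bandit arms and leave the contextual case open. In that case the learner has to learn which labels go with which inputs, and the labels it most needs to see are the ones it misses.

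This paper asks how large the sets must be, and answers the question for an arbitrary class $\mathcal H$ of set-valued predictors.

- **Set size (Theorem 1).** The optimal size is governed by the running average of the optimal full-feedback sizes. Our learner has miscoverage at most $\alpha$ on every sequence. The lower bound holds for each class, even without noise.
- **Mistakes with one guess per round (Theorem 2).** The optimal randomized mistake bound lies between $G/2$ and $9G\ln(eK)$, where $G$ is a tree dimension of $\mathcal H$. Hence an adaptive adversary gains at most a factor $O(\log K)$ over an oblivious one.
- **Regret with one guess per round (Theorem 3).** We determine the worst-case regret as a function of the mistake bound, up to logarithms. It has a $T^{2/3}$ phase, which arises because noise can hide where the learner should search.

The learner is a cascade of list predictors of geometrically decreasing sizes. Each is trained on labels found by occasionally probing the next larger list. Every round is charged to only one level, so the cost of noise does not compound across levels.

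## 2 Related Work

### 2.1 Online Conformal Prediction

Gibbs and Candès (2021) and Bastani et al. (2022) give coverage guarantees for adversarial streams. Srinivas (2026) shows that approximating the length of the best fixed interval on every sequence forces a multiplicative increase in the number of misses. We therefore use a minimax benchmark for size. Principato and Stoltz (2025) obtain size guarantees that adapt to restrictions on the adversary.

### 2.2 Online Conformal Prediction with Partial Feedback

Wang and Qiao (2024) and Ge et al. (2025) assume i.i.d. data. Yang et al. (2026) adapt EXP3.P (Auer et al., 2002) to adversarial data. The offset $C_{\mathrm{MC}}(T)$ in their coverage bound contains $\mathrm{MC}(T)-\alpha$ itself, and we do not rely on that bound. Gollapudi et al. (2026) treat finitely many selection rules, with adversarial coverage and i.i.d. efficiency. Skalse et al. (2026) obtain labels through separate queries. None of these works characterizes the achievable size for a general class.

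### 2.3 List Learning and Bandit Classification

Moran et al. (2023) characterize full-feedback list learning by higher-arity versions $L_k$ of the Littlestone dimension $L_1$. With one guess and full feedback, the optimal regret is $\widetilde\Theta(\sqrt{L_1T})$ (Ben-David et al., 2009; Daniely et al., 2015).

Under bandit feedback, the optimal deterministic mistake bound is the bandit Littlestone dimension $\mathrm{BL}$ (Daniely et al., 2015). Filmus et al. (2024) show that the randomized bound is $O(KL_1)$ and can be about $\sqrt{\mathrm{BL}}$. They also show that adaptivity of the adversary can cost a factor of order $K$ for general families of sequences, and leave the case of hypothesis classes open. Theorem 2 rules out such a gap in that case.

Known regret bounds are $\widetilde O(\sqrt{KL_1T})$ (Daniely and Helbertal, 2013) and $\widetilde O(\sqrt{L_1\,\mathrm{BL}\,T})$ (Raman et al., 2024). Erez et al. (2024) determine the worst case in terms of $|\mathcal H|$ and $K$, up to logarithms. Theorem 3 shows that $\widetilde O(\sqrt{\mathrm{BL}\,T})$ is impossible.

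The closest work in technique is Hanneke et al. (2026), on noise-free PAC learning with bandit feedback. It uses a cascade of list learners and a dimension that adds up branching numbers. Our setting requires handling adversarial order, noise and set-valued hypotheses. We also use the expert construction of Ben-David et al. (2009), the Soft-Bayes update of Orseau et al. (2017), and the weighted splitting argument of Auer and Long (1999).

## 3 Online Conformal Prediction with a Hypothesis Class

Let $\mathcal X$ be a set of contexts and $\mathcal Y$ a finite set of labels. In round $t\in[T]$, the adversary chooses $(x_t,y_t)$ and shows $x_t$. The learner draws a set $C_t\subseteq\mathcal Y$. If $y_t\in C_t$, the round is a *hit* and $y_t$ is revealed. Otherwise the learner is told only that it was a *miss*. An adaptive adversary may use all earlier rounds, while an oblivious one fixes the sequence in advance. Write

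$$
M_t=\sum_{i\le t}\mathbb 1(y_i\notin C_i),\qquad \mathrm{MC}(t)=\frac{M_t}{t},\qquad \mathrm{Ineff}(t)=\frac1t\sum_{i\le t}|C_i| .
$$

The learner knows a possibly infinite class $\mathcal H$ of maps $h:\mathcal X\to2^{\mathcal Y}$. Let $M_t(h)=\sum_{i\le t}\mathbb 1(y_i\notin h(x_i))$. A sequence is *realizable* if $M_T(h)=0$ for some $h\in\mathcal H$. For $V\subseteq\mathcal H$, put

$$
V(x)=\bigcup_{h\in V}h(x),\qquad V_{x,y}=\{h\in V:y\in h(x)\}.
$$

We set $K=\max_x|\mathcal H(x)|$ and assume $K\ge1$. The target miscoverage level is $\alpha\in(0,1/2)$.

## 4 Online Conformal Prediction as a List Learning Problem

We first describe a class by its full-feedback behavior at every list size (Section 4.1). We then combine these lists into a semi-bandit learner (Section 4.2) and show that its size is nearly optimal (Section 4.3). Section 4.4 treats sets of size one.

### 4.1 Problem Re-formulation

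Consider a finite rooted tree whose internal nodes carry contexts, and in which the edges leaving each node carry distinct labels. It is *shattered* by $V$ if, for every root-to-leaf path $(x_1,y_1),\dots,(x_d,y_d)$, some $h\in V$ has $y_i\in h(x_i)$ for all $i$.

Let $L_k(V)$ be the supremum of the depths of complete $(k+1)$-ary trees shattered by $V$, and let $L_k=L_k(\mathcal H)$. This sequence is nonincreasing. We have $L_0=\infty$, and $L_k\ge1$ exactly when $k<K$.

With full feedback and sets of size $k$, the optimal deterministic number of misses on realizable sequences is $L_k$ (Moran et al., 2023; see Appendix A). So $s_n=\min\{k:L_k<n\}$ is the smallest size that guarantees fewer than $n$ misses. For $z>0$, define

$$
\Phi(z)=\sum_{k\ge0}\min\{1,L_k/z\}.
$$

Counting the pairs $(k,n)$ with $1\le n\le\min\{L_k,z\}$ gives $\Phi(z)=(s_1+\dots+s_z)/z$ for integer $z$.

An *expert* $e$ outputs a list $e_t\subseteq\mathcal H(x_t)$ that depends only on $x_1,\dots,x_t$.

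**Lemma 1.** *Let $k\ge1$ and $L_k<\infty$. There is a family $\mathcal E_k$ of at most $(1+KT)^{L_k}$ experts, with lists of size at most $k$, that has the following covering property. For every sequence and every $h\in\mathcal H$, some $e\in\mathcal E_k$ has $y_t\in e_t$ whenever $y_t\in h(x_t)$.*

The proof is in Appendix A.

### 4.2 Design of the Learner

Fix an integer $1\le m<K$ with $L_m<\infty$. The other parameters are $\theta\in(0,1/2]$, $R>0$, $\delta\in(0,1)$ and $\rho\in(0,1]$. We use $\rho=1$ except in Section 4.4.

Let $J=\lceil\log_2(K/m)\rceil$, $k_0=m$, and $k_j=2^{j-1}m$ for $1\le j\le J$. Level $j$ keeps a distribution $w_j$ on $\mathcal E_{k_j}$, initially uniform. Put

$$
\ell_j=\ln\frac{(J+1)|\mathcal E_{k_j}|^2}{\delta},\qquad \eta_j=\min\Big\{1,\frac{3(J+1)\ell_j}{R}\Big\}.
$$

The update rates are $\tau_0=\eta_0$ and $\tau_j=\theta$ for $j\ge1$.

**Algorithm 1 (OCP-Cascade).** In round $t$:

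1. For each level $j$, compute $p_j(y)=\sum_e w_j(e)\mathbb 1(y\in e_t)$.
2. Set $D_{J+1}=\mathcal H(x_t)$, then $D_j=\{y\in D_{j+1}:p_j(y)\ge\theta\}$ for $j=J,\dots,1$, and $D_0=\emptyset$. Call $D_{j+1}\setminus D_j$ *shell $j$*.
3. Set $q_t(y)=p_0(y)+\eta_0(1-p_0(y))$ on shell $0$. Set $q_t(y)=\eta_j$ on shell $j\ge1$, and $q_t(y)=0$ outside $\mathcal H(x_t)$.
4. Draw $C_t$ with $\Pr(y\in C_t)=\rho q_t(y)$ for all $y$ and $|C_t|\le\lceil\rho\sum_yq_t(y)\rceil$ (Appendix A).
5. After a hit in shell $j$, if $p_j(y_t)>0$ and $\eta_j<1$, update that level only:

$$
w_j(e)\leftarrow w_j(e)\Big(1-\tau_j+\tau_j\frac{\mathbb 1(y_t\in e_t)}{p_j(y_t)}\Big).
$$

Define

$$
\Lambda=72\ln(eK)\ln(2KT/\delta),\qquad S_m=mL_m+\sum_{k>m}L_k .
$$

**Lemma 2.** *Against every adaptive adversary, there is a nondecreasing random count $\nu_t\ge0$ with $\mathbb E\nu_T=(1-\rho)T$ for which the following hold.*

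*(a) Algorithm 1 always has $\sum_yq_t(y)\le m+\Lambda S_m/(\theta R)$. With probability at least $1-\delta$,*

$$
M_t\le(1+6\theta)M_t(h)+R+\nu_t\qquad\text{for all }t\le T\text{ and }h\in\mathcal H .
$$

*(b) Run level $0$ alone, with $D_1=\mathcal H(x_t)$, any rate $\eta_0=\eta\in(0,1)$, and any $N$ experts of list size at most $m$ that have the covering property. Then $\sum_yq_t(y)\le m+\eta K$. With probability at least $1-\delta$,*

$$
M_T\le\min_hM_T(h)+\frac{\ln(N^2/\delta)}{\eta}+\nu_T .
$$

The proof is in Appendix B. Part (b), used with $\mathcal E_m$, pays for the product $KL_m$. Part (a) replaces that product by the sum $S_m$, which is the quantity that the lower bound detects.

### 4.3 From Miss Bounds to the Optimal Set Size

**Theorem 1.** *Let $\mathcal H$ be any class, and let $\varepsilon,\gamma,\delta\in(0,1)$.*

*(a) Suppose $\varepsilon\alpha T\ge4$. There is a learner with $\mathrm{MC}(T)\le\alpha$ surely, on every sequence, that also has the following property. Against every adaptive adversary, with probability at least $1-\delta$, if $\min_hM_T(h)\le(1-\varepsilon)\alpha T$, then*

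$$
\max_{t\le T}|C_t|\le\left\lceil(1+\gamma)\,\Phi\Big(\frac{\gamma\varepsilon^2\alpha T}{48\Lambda}\Big)\right\rceil .
$$

*(b) Suppose a learner has $\mathbb E\,\mathrm{MC}(T)\le\alpha$ on every fixed realizable sequence. For every integer $n$ with $2\alpha T<n\le T$, the supremum over these sequences satisfies*

$$
\sup\ \mathbb E\,\mathrm{Ineff}(n)\ \ge\ \frac{1-2\alpha T/n}{1+\gamma}\ \Phi\Big(\frac{2n\ln(eK)}{\gamma}\Big).
$$

See Appendix C for the proof.

To compare the two parts, take $n=T$ and $\delta=1/(2|\mathcal Y|)$. The failure event then adds at most $1/2$ to the expected size. For fixed $\alpha,\varepsilon,\gamma$, the optimal worst-case expected inefficiency on sequences with $\min_hM_T(h)\le(1-\varepsilon)\alpha T$ lies between

$$
\frac{1-2\alpha}{1+\gamma}\,\Phi\big(\widetilde O(T)\big)\qquad\text{and}\qquad(1+\gamma)\,\Phi\big(\widetilde\Omega(T)\big)+2 .
$$

The logarithms change only the horizon. For a size bound that must hold in every round, the dependence on $\alpha$ is also correct: take $\gamma\ge2\alpha$ and $n=\lceil2\alpha T/\gamma\rceil$ in (b).

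The average has a simple interpretation. With full feedback, a learner can spend its miss budget on the widest searches and still be told their answers. With semi-bandit feedback, it has to carry out those searches, although it can spread their cost over time.

### 4.4 Sets of Size One

In this section every $h(x)$ is a single label and the learner must have $|C_t|\le1$. This is multiclass classification with bandit feedback. An empty set can be replaced by an arbitrary guess whose feedback is ignored.

Let $\mathrm{opt}_{\rm obl}$ and $\mathrm{opt}_{\rm adap}$ be the optimal worst-case expected numbers of misses on realizable sequences of any length, against oblivious and adaptive adversaries respectively.

Give an internal node with $b$ children the weight $b-1$. The *guessing dimension* $G(V)$ is the supremum, over trees shattered by $V$, of the smallest total weight of a root-to-leaf path. Branching may vary from node to node. Write $G=G(\mathcal H)$.

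**Theorem 2.** *For every class of single-label hypotheses,*

$$
G/2\ \le\ \mathrm{opt}_{\rm obl}\ \le\ \mathrm{opt}_{\rm adap}\ \le\ 9G\ln(eK).
$$

*Moreover, $K\le G+1$ and $S_1/\ln(eK)\le G\le2S_1$.*

Let $\mathrm{Reg}_T(\mathcal H)$ be the minimax value of $\mathbb E[M_T-\min_hM_T(h)]$ against adaptive adversaries. Below, $\widetilde O$ hides powers of $\ln(2dT)$.

**Theorem 3.** *Let $d\ge1$ be an integer.*

*(a) If $\mathrm{opt}_{\rm obl}\le d$, then $\mathrm{Reg}_T(\mathcal H)=\widetilde O\big(\min\{d^{1/3}T^{2/3},\,d\sqrt T\}\big)$.*

*(b) For all $d\ge1000$ and $T\ge108d$, there is a finite class with at most $d$ labels and deterministic mistake bound at most $d$ for which*

$$
\mathrm{Reg}_T(\mathcal H)=\Omega\big(\min\{d^{1/3}T^{2/3},\,d\sqrt T\}\big).
$$

*The lower bound holds already for i.i.d. data.*

The proofs are in Appendices D and E.

At $T=d^4$, the lower bound is of order $d^3$, whereas $\sqrt{dT}=d^{5/2}$. Thus the bound of Raman et al. (2024) is tight up to logarithms there. Part (b) also shows that the factor $1/\theta$ in Lemma 2(a) cannot be dropped. Without it, the proof of (a) would give $\widetilde O(\sqrt{dT})$.

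## 5 Examples

**Unrelated searches.** Let context $i$ have $b_i$ candidate labels, with $b_1\ge b_2\ge\dots\ge1$. Let $\mathcal H$ contain every choice of one candidate per context. Then $L_k=|\{i:b_i>k\}|$ and $s_n=b_n$. Full feedback needs the $z$-th largest width, and semi-bandit feedback needs the average of the $z$ largest widths.

**Power laws.** Suppose $s_n\asymp Kn^{-a}$ for $n\le K^{1/a}$, and let $z$ lie in this range. If $a<1$, then $\Phi(z)\asymp s_z$, so semi-bandit feedback costs only logarithmic factors. If $a>1$, then $\Phi(z)\asymp K/z$, however quickly the class can be learned from full feedback.

**Finitely many rules.** Take $N$ set-valued rules. These could be the thresholds of Yang et al. (2026), with the current score function included in the context. Fix a size $r$, and replace any set larger than $r$ by the empty set. If $K\ge2$, apply Lemma 2(b) with the rules as experts and $\eta=1/K$. The learner uses at most $r+1$ labels per round. With probability at least $1-\delta$, it misses at most $K\ln(N^2/\delta)$ more labels than the best truncated rule, whatever the horizon.

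## 6 Conclusion

Semi-bandit feedback replaces the optimal full-feedback set size by its running average, for every hypothesis class and up to the factors in Theorem 1.

The results have three limits.

- Theorem 1 concerns worst-case size and needs a slack $\varepsilon$ in the comparator's miscoverage. It does not track the varying set sizes of an individual predictor.
- Theorem 3 is tight in the worst case over classes. A class-by-class formula for the regret remains open.
- Our learners are not computationally efficient. It would be useful to combine the cascade with oracle-based methods such as that of Banihashem and Hajiaghayi (2026).

## A Preliminary

### A.1 Optimal Lists and Proof of Lemma 1

For nonempty $V$ with $L_k(V)<\infty$, define

$$
A_k(V,x)=\{y\in V(x):L_k(V_{x,y})=L_k(V)\}.
$$

Then

$$
|A_k(V,x)|\le k. \tag{1}
$$

Otherwise we could attach $k+1$ shattered trees of depth $L_k(V)$ to a root $x$ and obtain a deeper one.

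A full-feedback learner that outputs $A_k(V,x)$ for its version space $V$ lowers $L_k(V)$ at each miss. Conversely, a shattered tree forces one miss per level on any deterministic learner. This gives the interpretation of $L_k$ in Section 4.1.

To prove Lemma 1, order $\mathcal Y$. An expert is specified by at most $L_k$ pairs $(t,i)\in[T]\times[K]$ with distinct times, so there are at most $(1+KT)^{L_k}$ experts. Each keeps a subclass $V$, initially $\mathcal H$.

If $(t,i)$ is one of its pairs, and the $i$-th label $y$ of $\mathcal H(x_t)$ exists and lies in $V(x_t)$, the expert outputs $\{y\}$ and replaces $V$ by $V_{x_t,y}$. In all other rounds it outputs $A_k(V,x_t)$.

Given a sequence and $h$, choose the pairs in time order. Record the time and the label whenever $y_t\in h(x_t)\setminus A_k(V,x_t)$. Then $h$ stays in $V$, and each record lowers $L_k(V)$. So at most $L_k$ pairs are recorded, and the resulting expert has the covering property. ∎

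### A.2 Sampling with Prescribed Marginals

Place half-open intervals of lengths $\rho q_t(y)\le1$ consecutively, starting at $0$. Draw $U$ uniformly from $[0,1)$, and include $y$ if its interval meets $U+\mathbb Z$. This gives the marginals and the size bound in Algorithm 1.

## B Proof of Lemma 2

**Step 1: Size.** The update preserves total weight, so $\sum_yp_j(y)\le k_j$. Also $K\le2^Jm$. Hence $|D_{j+1}|\le2^jm/\theta$ for $0\le j\le J$, and

$$
\sum_yq_t(y)\le m+\frac{3(J+1)}{\theta R}\sum_{j=0}^J2^jm\,\ell_j .
$$

Since $k_j<K$, we have $L_{k_j}\ge1$. Lemma 1 and $J+1\le K$ then give $\ell_j\le3L_{k_j}\ln(2KT/\delta)$. By monotonicity of $L_k$,

$$
\sum_{j=0}^J2^jmL_{k_j}\le3mL_m+4\sum_{j=2}^J\ \sum_{k_{j-1}<k\le k_j}L_k\le4S_m .
$$

Together with $J+1\le2\ln(eK)$, this proves the size bound in (a).

**Step 2: Void rounds.** For the analysis only, declare a miss *void* with probability $(1-\rho)/(1-\rho q_t(y_t))$, using fresh randomness. Condition on the past and on $(x_t,y_t)$. The round is then void with probability $1-\rho$. Given that it is not void, it is a hit with probability $q_t(y_t)$. Let $\nu_t$ count the void rounds. They change no weights.

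A *$j$-round* is a non-void round whose label lies in shell $j$. If $\eta_j=1$, every $j$-round is a hit.

For each level with $\eta_j<1$ and each of its experts $e$, we will define a process $Y_t$ that starts at $0$ and changes only in $j$-rounds. We will show that $X_t=\exp(Y_t)/w_j(e)$ is a supermartingale, where $w_j(e)>0$ is the weight after round $t$.

Since $X_0=|\mathcal E_{k_j}|$ and $w_j(e)\le1$, Ville's maximal inequality and a union bound then give, with probability at least $1-\delta$,

$$
Y_t\le\ell_j\qquad\text{for all such levels, all their experts, and all }t. \tag{2}
$$

**Step 3: Level $0$.** Write $\eta=\eta_0$. Let $r_t$ be the sum of $\mathbb 1(y_i\notin C_i)-\mathbb 1(y_i\notin e_i)$ over the $0$-rounds $i\le t$, and put $Y_t=-r_t\ln(1-\eta)$. In a $0$-round, write $p=p_0(y_t)$ and $q=p+\eta(1-p)$.

- Suppose $y_t\in e_t$. A hit multiplies the weight by $q/p$ and leaves $r_t$ unchanged. A miss raises $r_t$ by one. The expected factor in $X_t$ is
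$$
q\cdot\frac pq+\frac{1-q}{1-\eta}=1 .
$$
- Suppose $y_t\notin e_t$. A miss changes nothing. A hit lowers $r_t$ by one and multiplies the weight by at least $1-\eta$. So $X_t$ does not increase.

Thus (2) gives $r_t\le\ell_0/\eta_0$.

**Step 4: Level $j\ge1$.** Let $a_t$ count the $j$-rounds so far in which $e$ listed the label, and let $b_t$ count the other $j$-rounds. Put $Y_t=\eta_j(a_t/3-2\theta b_t)$. A $j$-round is a hit with probability $\eta_j$, and it has $p_j(y_t)<\theta$.

- If $y_t\in e_t$, a hit multiplies the weight by at least $2-\theta\ge3/2$. The expected factor in $X_t$ is at most $(1-\eta_j/3)\exp(\eta_j/3)\le1$.
- If $y_t\notin e_t$, a hit multiplies the weight by at least $1-\theta$. The expected factor is at most $(1+2\theta\eta_j)\exp(-2\theta\eta_j)\le1$.

Thus (2) gives $a_t+b_t\le(1+6\theta)b_t+3\ell_j/\eta_j$.

**Step 5: Summing.** Assume (2) and fix $h$. At each level choose a covering expert for $h$. That expert misses only in rounds where $h$ misses.

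By Steps 3 and 4, the learner's misses in $j$-rounds number at most $1+6\theta$ times those of $h$ in the same rounds, plus $R/(J+1)$. Different levels have disjoint sets of rounds. Every other non-void round has $y_t\notin\mathcal H(x_t)$, so $h$ misses it too. Summing proves (a).

For (b), the size bound is immediate. The miss bound follows from Steps 2, 3 and 5 with a single level and $\ell_0=\ln(N^2/\delta)$. ∎

## C Proof of Theorem 1

### C.1 Upper Bound

Set $\theta=\varepsilon/12$, $R=\varepsilon\alpha T/4$ and $z=\gamma\theta R/\Lambda$. This $z$ is the argument of $\Phi$ in (a). Let $m=\min\{k:L_k\le z\}$. Then $1\le m\le K$ and

$$
\Phi(z)=m+\sum_{k\ge m}L_k/z .
$$

If $m=K$, the base learner outputs $\mathcal H(x_t)$. Otherwise it is Algorithm 1 with $\rho=1$. Since $L_m\le z$, Lemma 2 bounds the sum of its marginals by

$$
m+\gamma S_m/z\le(1+\gamma)\Phi(z).
$$

In both cases its sets satisfy the claimed size bound.

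Follow the base learner until the number of misses reaches $\lfloor\alpha T\rfloor$, and output $\mathcal Y$ afterwards. This ensures $\mathrm{MC}(T)\le\alpha$ surely.

With probability at least $1-\delta$, the miss bound of Lemma 2(a) holds at all times up to the switch. When $m=K$ it holds trivially. If some $h$ has $M_T(h)\le(1-\varepsilon)\alpha T$, then at all these times

$$
M_t\le(1+\varepsilon/2)(1-\varepsilon)\alpha T+\varepsilon\alpha T/4\le(1-\varepsilon/4)\alpha T\le\alpha T-1 .
$$

So the switch never happens. ∎

### C.2 Lower Bound

Let $s$ be the supremum in (b), and let $\kappa=1-2\alpha T/n>0$.

**Step 1: A random realizable sequence.** Fix an integer $1\le b\le K$, and let $d=\min\{L_{b-1},n\}\ge1$. Draw a uniformly random path in a shattered $b$-ary tree of depth $d$.

Split the first $n$ rounds into $d$ consecutive blocks, each of length at least $\lfloor n/d\rfloor\ge n/(2d)$. Block $i$ repeats the $i$-th context and label of the path. Any rounds after $n$ repeat the last pair.

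Call a block *found* if it contains a hit. The expected number of misses is at most $\alpha T$, so the expected number of found blocks is at least $\kappa d$.

**Step 2: The cost of a block.** Condition on the learner's random seed and on the earlier blocks. The current label is uniform among $b$ candidates.

Consider the sets that the learner would output in this block if all its feedback were negative. Suppose they contain $u$ distinct candidates, and order these by first appearance. The block is found with probability $u/b$.

If the label is the $i$-th of these candidates, the total size of the sets used is at least $i$. If it is none of them, the total is at least $u$. The expected total size is therefore at least $u/2$. For a block of length one, it is at least $u$.

Summing over blocks gives

$$
sn\ge\kappa bd/2,\qquad\text{and}\qquad s\ge\kappa b\quad\text{if }L_{b-1}\ge n .
$$

**Step 3: Summing over $b$.** Put $s'=s/\kappa$. For $s'<b\le K$, the second inequality forces $L_{b-1}<n$. The first then gives $L_{b-1}\le2s'n/b$. Hence

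$$
\Phi(z)\le s'+\frac{2s'n}{z}\sum_{b\le K}\frac1b\le s'\Big(1+\frac{2n\ln(eK)}{z}\Big).
$$

Taking $z=2n\ln(eK)/\gamma$ proves (b). ∎

## D Proof of Theorem 2

**Step 1: Comparing dimensions.** Complete trees give $kL_k\le G$ for $k\ge1$. Hence $L_1\le G$, $K\le G+1$ and $S_1\le G\ln(eK)$.

For the reverse bound, assume $S_1<\infty$, and write $S_1(V)=\sum_{k\ge1}L_k(V)$. Consider a node with $b$ children in a shattered tree, and let $V$ be the version space on reaching it. By (1), for each $1\le k<b$, at least $b-k$ children lower $L_k(V)$. So some child lowers $S_1(V)$ by at least

$$
\sum_{k=1}^{b-1}(1-k/b)=(b-1)/2 .
$$

Following such children gives a path of weight at most $2S_1$.

**Step 2: Lower bound.** Follow a random path in a shattered tree, choosing each child uniformly. At a node with $b$ children, repeat the context and the chosen label $b$ times. This sequence is drawn independently of the learner.

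Given its seed and the past, the learner tries the candidates in a fixed order until it hits. It therefore misses at least $(b-1)/2$ times in expectation at this node. Summing along the path gives $\mathrm{opt}_{\rm obl}\ge G/2$.

**Step 3: The learner.** Assume $G<\infty$. The learner keeps a subclass $V$, initially $\mathcal H$. It also keeps a weighted collection of nonempty subclasses, initially $\mathcal H$ alone with weight $1$. At context $x$, each member $U$ votes for the label in $A_1(U,x)$, if there is one.

- Suppose a label $\hat y$ receives more than half of the total weight. Guess $\hat y$. After a miss, replace each $U$ that voted for $\hat y$ by the classes $U_{x,y}$ with $y\in U(x)\setminus\{\hat y\}$. Each receives a $1/(2K)$ fraction of the weight of $U$.
- Otherwise, rank the labels of $V(x)$ by nonincreasing $G(V_{x,y})$. Guess rank $i\ge2$ with probability $1/(2(i-1)\ln(eK))$. Give the remaining probability, at least $1/2$, to rank $1$. After a hit on $y$, replace $V$ by $V_{x,y}$. Also replace each $U$ that did not vote for $y$ by $U_{x,y}$ with half the weight, discarding empty classes.

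Call either update of the collection a *cut*. Each cut multiplies the total weight by at most $3/4$. Each replacement lowers $L_1(U)$, so every member has weight at least $(2K)^{-L_1}$. A hypothesis that realizes the sequence always belongs to some member, so the collection is nonempty. The number of cuts is thus at most

$$
\frac{L_1\ln(2K)}{\ln(4/3)}\le3.5\,L_1\ln(eK).
$$

**Step 4: Progress.** Attaching trees for the first $i$ ranked labels to a root $x$ shows that the label $y$ of rank $i$ satisfies $G(V_{x,y})\le G(V)-(i-1)$. Define

$$
\Psi=2\cdot(\text{number of cuts})+2\ln(eK)\,(G-G(V)).
$$

This quantity never decreases and never exceeds $9G\ln(eK)$.

In a round of the first kind, a miss raises $\Psi$ by $2$. In a round of the second kind, the true label lies in $V(x)$. Whatever its rank, the guessing probabilities make the conditional expected increase of $\Psi$ at least $1$. Hence the expected number of misses is at most $9G\ln(eK)$. ∎

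## E Proof of Theorem 3

### E.1 Upper Bound

The cases $K=1$ and $T=1$ are trivial. By Theorem 2 and its proof, $K\le2d+1$, $L_1\le2d$ and $S_1\le2d\ln(eK)$.

Apply Lemma 2(a) with $m=1$, $\delta=1/T$, and

$$
R=(\Lambda S_1)^{1/3}T^{2/3},\qquad\theta=R/T,\qquad\rho=\frac1{1+\theta}.
$$

We may assume $R\le T/2$, since the regret is at most $T$. Here $\Lambda S_1/(\theta R)=\theta$, so $|C_t|\le1$. The expected regret is at most

$$
6\theta T+R+(1-\rho)T+1\le8R+1 .
$$

For the second bound, apply Lemma 2(b) to $\mathcal E_1$ with $\delta=1/T$. Put $\ell=\ln(T|\mathcal E_1|^2)=\widetilde O(d)$, $\eta=\sqrt{\ell/(KT)}$ and $\rho=1/(1+\eta K)$. If $\eta<1$, the expected regret is at most

$$
\ell/\eta+\eta KT+1=2\sqrt{\ell KT}+1=\widetilde O(d\sqrt T).
$$

If $\eta\ge1$, the same bound is trivial. ∎

### E.2 Lower Bound

Set $n=\lfloor d/2\rfloor\ge500$ and $B=\lfloor\min\{n,(T/n)^{1/3}\}\rfloor\ge6$. By Bertrand's postulate, choose a prime $p$ between $\sqrt{T/(Bn)}$ and twice that number. Then

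$$
B\le p,\qquad Bnp^2/4\le T\le Bnp^2\le np^3. \tag{3}
$$

We prove that the regret is at least $\sqrt{BnT}/6400$, which implies (b).

**Step 1: The class.** Let $\mathcal X=\mathbb F_p^n\times\mathbb F_p$ and $\mathcal Y=\{0,\dots,B\}$. Call $x=(u,b)$ *special* for $a\in\mathbb F_p^n$ if $\langle a,u\rangle=b$.

For $c\in[B]$, the hypothesis $h_{a,c}$ predicts $c$ on the contexts special for $a$, and $0$ elsewhere. The class consists of these hypotheses and the constant $0$.

Consider the following deterministic learner. It guesses $0$ until its first miss, and it stores every context on which the guess $0$ fails. After the first miss, it guesses an unrefuted nonzero label if the context lies in the linear span of the stored ones, and $0$ otherwise.

If the target is $h_{a,c}$, the stored contexts lie in the $n$-dimensional space of contexts special for $a$. Each one after the first enlarges the span. So there are at most $n+1$ misses with guess $0$, and at most $B-1$ other misses. The total is at most $d$. If the target is the constant $0$, there are no misses.

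**Step 2: The distributions.** Contexts are independent and uniform. Put

$$
\xi_a(x)=\mathbb 1(x\text{ is special for }a)-1/p .
$$

These variables have mean zero. They are pairwise uncorrelated, because a context is special for two given distinct vectors with probability $p^{-2}$.

Under $P_0$, the label is independent of the context, with probabilities $\pi_0=1/4$ and $\pi_j=3/(4B)$ for $j\ge1$. Under $P_{a,c}$,

$$
\Pr(y=j\mid x)=\pi_j+\xi_a(x)v_j^c,
$$

where $v_0^c=0$, $v_c^c=1/2$, and $v_j^c=-1/(2(B-1))$ for all other $j$. These probabilities are positive because $6\le B\le p$, and they sum to one.

Under $P_{a,c}$, the hypothesis $h_{a,c}$ predicts a most likely label at every context. At a special context, it beats every other guess by at least $1/4$. Yet the marginal law of the label is the same for every $c$.

Fix a learner, which we may assume always guesses a label $j_t$. Its *transcript* consists of its seed, the contexts, the guesses, and the hit indicators $o_t$. Let

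$$
W_t^c=\sum_{i\le t}|v_{j_i}^c|,\qquad w=pn/100 .
$$

The sum $\sum_cW_T^c$ equals the number of nonzero guesses. Under $P_0$, each such guess costs at least $1/8$ in expectation against the constant $0$.

If the regret under $P_0$ is at least $Bw/64$, we are done, since $Bw/64\ge\sqrt{BnT}/6400$. Otherwise, averaging over $c$ and Markov's inequality give a label $c$ with

$$
P_0(W_T^c\ge w)\le1/8. \tag{4}
$$

Fix this $c$ and drop it from the superscripts.

**Step 3: A stopped likelihood ratio.** Set $\Gamma_0(a)=1$. Call $a$ *active* in round $t$ if $W_{t-1}<w$ and $\Gamma_{t-1}(a)<p^{n/2}$. For active $a$, set

$$
\Gamma_t(a)=\Gamma_{t-1}(a)\Big(1+\xi_a(x_t)\,v_{j_t}\frac{o_t-\pi_{j_t}}{\pi_{j_t}(1-\pi_{j_t})}\Big).
$$

For inactive $a$, set $\Gamma_t(a)=\Gamma_{t-1}(a)$. The displayed factor is the likelihood ratio of the round's feedback under $P_{a,c}$ relative to $P_0$. So $\Gamma_t(a)$ is a positive $P_0$-martingale with mean one.

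We use two joint laws of a uniform $a$ and a transcript. Under $Q$, the transcript is generated by $P_{a,c}$. Under $Q'$, it has density $\Gamma_T(a)$ relative to $P_0$. Thus $Q'$ follows $P_{a,c}$ while $a$ is active, and $P_0$ afterwards.

Put

$$
Z_t=p^{-n}\sum_a\Gamma_t(a),\qquad f_t=p^{-n}\sum_{a\text{ active in round }t}\Gamma_{t-1}(a)\,\xi_a(x_t).
$$

The variables $\xi_a(x_t)$ are uncorrelated given the past, and active ratios are below $p^{n/2}$. Therefore

$$
\mathbb E_0f_t^2\le p^{-2n}\,\mathbb E_0\sum_{a\text{ active}}\Gamma_{t-1}(a)^2\le p^{-n/2}. \tag{5}
$$

For every $j$ we have $|v_j|\le1/2$ and $\pi_j(1-\pi_j)\ge1/(2B)$. Orthogonality of martingale increments gives

$$
\mathbb E_0(Z_T-1)^2\le TBp^{-n/2}/2\le1/16,
$$

where the last inequality uses (3) and $n\ge500$. The transcript laws under $Q'$ and $P_0$ are thus within total variation distance $1/8$. By (4),

$$
Q'(W_T\ge w)\le1/4. \tag{6}
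$$

**Step 4: The likelihood ratio rarely reaches its cap.** Consider the Kullback–Leibler divergence of the feedback to guess $j$ under $P_{a,c}$ from that under $P_0$. It is at most the $\chi^2$-divergence, which is at most $2B\xi_a(x)^2v_j^2$.

- At a context that is not special, this is at most $|v_j|/p$.
- At a special context with $j\ne c$, it is at most $2|v_j|$.
- At a special context with $j=c$, we instead use the bound $\ln(1/\pi_c)\le2\ln p$.

In all cases the divergence is at most

$$
|v_j|\Big(\frac{1+4\ln p}{p}+4\,\xi_a(x)\ln p\Big).
$$

The sum of $|v_{j_t}|$ over the active rounds is at most $w+1/2$. By a change of measure and (5),

$$
\mathbb E_{Q'}\big[\mathbb 1(a\text{ active in round }t)\,|v_{j_t}|\,\xi_a(x_t)\big]=\mathbb E_0\big[|v_{j_t}|f_t\big]\le p^{-n/4}/2 .
$$

The chain rule and (3) now give

$$
\mathbb E_{Q'}\ln\Gamma_T(a)\le\frac{5(w+1/2)\ln p}{p}+2Tp^{-n/4}\ln p\le\Big(\frac n{20}+1\Big)\ln p .
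$$

The negative part of $\ln\Gamma_T(a)$ has $Q'$-expectation at most $\max_{0<g\le1}g\ln(1/g)<1$. Markov's inequality for the positive part yields

$$
Q'\big(\Gamma_T(a)\ge p^{n/2}\big)\le\frac{n/20+2}{n/2}\le\frac18. \tag{7}
$$

**Step 5: Regret.** Let $F=\{W_T<w,\ \Gamma_T(a)<p^{n/2}\}$. On $F$, the vector $a$ is active in every round, so $Q$ and $Q'$ have the same density there. By (6) and (7), $Q(F)\ge5/8$.

Under $Q$, the number of special contexts is $\mathrm{Binomial}(T,1/p)$. By Chebyshev's inequality, it is below $T/(2p)$ with probability at most $4p/T\le1/8$.

On $F$, the learner guesses $c$ fewer than $2w$ times, and $2w\le T/(4p)$ by (3). So with probability at least $1/2$, there are at least $T/(4p)$ special rounds in which it does not guess $c$.

Each such round has conditional expected regret at least $1/4$ against $h_{a,c}$. Every other round has nonnegative conditional expected regret. The expected regret under $Q$ is therefore at least

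$$
\frac{T}{32p}\ge\frac{\sqrt{BnT}}{64}.
$$

The same bound holds under $P_{a,c}$ for at least one $a$. ∎
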